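# Trading landmarks for depth in a kernel-based quantum random forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each node of a kernel-based quantum random forest (QRF) splits the data using kernel values against $L$ randomly drawn landmarks. Simulations suggest that deeper trees make up for a small $L$. We determine the rate of this exchange. For data separable with margin $\gamma$ and $2\le L\le\gamma^{-2}$, the worst-case number of splits needed per prediction is $\min\{\gamma^{-2}L^{-1/2},\gamma^{-4}L^{-2}\}$, up to logarithmic factors. One greedy tree attains this, and no forest improves on it, however its splits are optimised and its leaves combined. The number of kernel estimations per prediction is therefore about $\gamma^{-2}$ at both ends of the range, and rises to $\gamma^{-8/3}$ at $L=\gamma^{-4/3}$. The lower bound rests on a new Fisher information inequality for decision trees that repeatedly threshold a single Gaussian vector.

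## I. Introduction

Quantum kernel methods use a quantum device to estimate overlaps between embedded data points, and leave the remaining computation to a classical learner [1, 2]. Their quantum cost is governed by the number of overlaps required. The QRF of Srikumar, Hill and Hollenberg [3] reduces this number with a Nyström approximation [4]. Every node draws $L$ landmarks from the data that reach it, and fits a support vector machine (SVM) to the kernel values against them. A prediction by $T$ trees of depth $d$ then takes up to $TLd$ kernel estimations.

Figure 2e of [3] shows that additional depth recovers accuracy lost by lowering $L$. It is natural to ask how much depth replaces a given number of landmarks. One might guess that only the product $TLd$ matters. However, a node compresses its $L$ kernel values into one bit, and its children start again with new landmarks.

One end of the problem is understood. Balcan, Blum and Vempala [5] showed that a single split on $\mathcal O(\gamma^{-2})$ random landmarks achieves any fixed error. At the other end are forests with two landmarks per node [6, 7]. Haghiri, Garreau and von Luxburg [7] proved consistency for such trees, with rates that depend on the dimension. Treating the kernel as a similarity function [8] guarantees a correlation of order $\gamma^2$ for one such split. The boosting analysis of Kearns and Mansour [9] then points to a depth of order $\gamma^{-4}$. We know of no earlier lower bound that exploits the one-bit output of a node.

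In this work we give matching bounds over the whole range of $L$. Two landmarks per node need a depth of only $\widetilde{\mathcal O}(\gamma^{-2})$. Intermediate values of $L$ need polynomially more kernel estimations than either extreme.

Section II fixes the model, Section III states the results, and Section IV discusses their meaning and limits. Standard tools are collected in Appendix A and the proofs in Appendix B.

## II. The Quantum Random Forest model

An embedding sends an instance $x$ to a density matrix $\rho(x)$, with kernel $k(x,x')=\mathrm{Tr}[\rho(x)\rho(x')]$. Hermitian matrices carry the Hilbert–Schmidt inner product. Labelled instances $(x,y)$, with $y\in\{-1,+1\}$, follow a distribution $\mathcal D$. As in the theory of perceptron decision trees [10], we measure the margin relative to the radius of the data.

**Definition 1.** $\mathcal D$ has *margin* $\gamma$ if there are a Hermitian $\rho_0$, a radius $r_0>0$, a unit vector $w$ and $b_0\in\mathbb R$ such that $\phi(x)=(\rho(x)-\rho_0)/r_0$ almost surely satisfies
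$$\|\phi(x)\|\le1,\qquad y\,(\langle w,\phi(x)\rangle-b_0)\ge\gamma .$$

Throughout, $\gamma\le1/4$, $L\ge2$ and $\Lambda=\ln(1/\gamma)$. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\Lambda$.

### A. Trees with Nyström splits

The *cell* of a node is the set of instances that reach it. A split node draws labelled landmarks $z_1,\dots,z_L$ independently from $\mathcal D$ conditioned on its cell. It then routes $x$ according to whether
$$\sum_{j=1}^L\alpha_j\,k(x,z_j)+b>0. \tag{1}$$
Every SVM with a Nyström kernel has this form. Sampling landmarks from the population is the large-sample idealisation also used in [7]. The depth $d$ is the largest number of splits on a path.

The training rule that selects $(\alpha,b)$ is arbitrary, provided that it sees data only through labels and exact kernel values. It may consult the landmarks drawn so far in its tree, and an unlimited independent sample from $\mathcal D$. A forest consists of $T$ independently grown trees of depth at most $d$. Once they are grown, any function of the $T$ leaves reached may serve as the prediction.

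### B. A variance-greedy rule

Assign to each cell the potential
$$\Psi=\mathrm{Var}(y)+\mathbb E\|\phi-\mathbb E\phi\|^2\le2,$$
with all moments conditional on the cell. The *gain* of a split is the drop from $\Psi$ to the weighted mean of $\Psi$ over the two children. If one side $A$ has conditional probability $p$, the gain is
$$\frac{\mathrm{Cov}(\mathbf 1_A,y)^2+\|\mathrm{Cov}(\mathbf 1_A,\phi)\|^2}{p(1-p)} . \tag{2}$$
Given $r_0$, this is determined by labels and kernel values. The first term is the Gini gain. The second is the variance reduction used in clustering and random projection trees [11, 12].

The *variance-greedy* tree selects a split (1) whose gain is at least half of the supremum. It stops at depth $d$, or when $\mathrm{Var}(y)<\epsilon$ for a target error $\epsilon$. Each leaf predicts its majority label.

## III. Theoretical Results

Define
$$d_*(L,\gamma)=\min\left\{\frac1{\gamma^2\sqrt L},\ \frac1{\gamma^4L^2}\right\}.$$
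The first term is the smaller one when $L\le\gamma^{-4/3}$.

**Theorem 1** (Depth that suffices). *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. On every distribution with margin $\gamma$, the variance-greedy tree of depth $d\ge C_\epsilon\Lambda^3(1+d_*)$ has expected error at most $\epsilon$.*

The bound is independent of the number of qubits. It follows from an estimate for one node.

**Lemma 1** (Gain of a split). *Let $L\le\gamma^{-2}$, and consider a cell with $\mathrm{Var}(y)\ge\epsilon$. The supremum of the gain over the splits (1), averaged over the landmarks, is at least $c_\epsilon\Lambda^{-3}\max\{\gamma^2\sqrt L,\ \gamma^4L^2\}$, where $c_\epsilon>0$ depends only on $\epsilon$.*

The first term explains the improvement on a boosting argument. If a split along the empirical difference of class means says little about the label, the data must vary strongly in that direction. The split then removes feature variance, of which there is a bounded supply.

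Our main result is that neither a better rule nor a larger forest improves the exponents.

**Theorem 2** (Depth that is necessary). *There is a constant $c_0>0$ such that, for all $\gamma$ and $L$, some distribution of pure states on $\mathcal O(\Lambda)$ qubits has margin $\gamma$ and forces expected error at least $0.4$ on every forest with*
$$Td\le c_0\min\left\{\frac1{\gamma^2\sqrt L},\ \frac1{\gamma^4L^2\Lambda^6}\right\}. \tag{3}$$

After rescaling, the hard kernel resembles $\gamma^2yy'+\langle g,g'\rangle/R$, where $g\in\mathbb R^R$ is a Gaussian vector unrelated to the label. A split on $L\ll R$ landmarks has a squared signal-to-noise ratio of order $\gamma^4RL$. If the noise in different splits were independent, the Fisher information of $n$ splits would add, as in one-bit mean estimation [13]. Taking $R$ somewhat larger than $n+L$ would then give (3).

Here every split sees the same $g$, and a tree can choose its coefficients so that the noise cancels between nodes. The following lemma shows that thresholding prevents it from profiting by this.

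**Lemma 2** (Fisher information of a leaf). *Let $g$ be a standard Gaussian vector. Consider a binary tree of depth at most $n$ whose node $v$ tests the sign of $\langle u_v,g\rangle+b_v+\theta h_v$, where $|h_v|\le\eta$. For each leaf, let $U$ have as its rows the vectors $u_v$ on the path to that leaf. Suppose that these rows are linearly independent, and that there is a matrix $Y$, with $\|Y\|\le K$, for which every row of $I-UY$ has norm at most $1/16$. Then the leaf probabilities satisfy, for every $\theta$,*
$$\mathcal I(\theta):=\sum_{\text{leaves}}\frac{p'(\theta)^2}{p(\theta)}\le928\,K^2\eta^2n .$$

The hypothesis concerns individual rows, so $U$ itself may be nearly singular. The proof bounds Fisher information through a vector field, in the manner of Ball, Barthe and Naor [14]. Our field comes from the logarithmic barrier of the cell, and its derivative estimate is akin to strong self-concordance [15].

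Together, the two theorems determine the cost of a prediction.

**Corollary 1.** *Fix a target error below $0.4$ and let $2\le L\le\gamma^{-2}$. The smallest $TLd$ with which this error is attainable on all distributions of margin $\gamma$ is $\widetilde\Theta\big(\min\{\gamma^{-2}\sqrt L,\ \gamma^{-4}/L\}\big)$.*

## IV. Discussion

Omitting logarithms, the trade-off passes through the following points.

| Landmarks $L$ | Splits $Td$ | Kernel estimations $TLd$ |
|---|---|---|
| $2$ | $\gamma^{-2}$ | $\gamma^{-2}$ |
| $\gamma^{-4/3}$ | $\gamma^{-4/3}$ | $\gamma^{-8/3}$ |
| $\gamma^{-2}$ | $1$ | $\gamma^{-2}$ |

Below the transition, quadrupling $L$ halves the required depth. Above it, the same change divides the depth by sixteen.

The peak comes from discarding kernel values that have already been measured. Suppose that a node could also use the landmarks of its ancestors, which costs no further estimations at prediction time. A tree could then make trivial splits until it had collected $\mathcal O(\gamma^{-2})$ landmarks, and finish with the single split of [5]. Passing landmarks down the tree therefore saves a factor of up to about $\gamma^{-2/3}$ in the worst case.

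The results have several limits.

- We use one embedding throughout, one draw of landmarks per node, exact kernel values and unlimited data. Theorem 2 is thus not an effect of shot noise. Theorem 1 is not a sample complexity bound, since its tree may have exponentially many leaves.
- Theorem 1 concerns the variance-greedy rule. We do not claim it for the SVM objective used in [3].
- The states in Theorem 2 lie in a ball whose radius is polynomially small in $\gamma$, so the normalisation in Definition 1 matters there. We have not proved the lower bound with $r_0=1$.
- The constants are large, and the theorems make no prediction for the small parameters simulated in [3].

## V. Conclusion

Depth compensates for a shortage of landmarks in the QRF at a rate governed by two power laws, which meet at $L=\gamma^{-4/3}$. In the worst case, distributing the splits over several trees saves at most logarithmic factors. It remains open to extend the trade-off to a finite number of shots, and to decide whether a rule that rewards only label purity attains it for small $L$.

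## Appendix A: Background

### 1. Probabilistic tools

**(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$ [16].

**(F2)** Let $g$ be a standard Gaussian vector conditioned on a convex set $A$, with mean $\mu$. Then $\mathbb Ee^{\langle a,g-\mu\rangle}\le e^{\|a\|^2/2}$. Indeed, up to a constant, $\ln\mathbb Ee^{\langle a,g\rangle}-\|a\|^2/2$ is the logarithm of the Gaussian measure of $A-a$. It is concave [17], and so lies below its tangent at $0$.

**(F3)** For $q\ge2$, the martingale $\xi_j=\mathbb E[\xi\mid\mathcal F_j]$ satisfies $\big\|(\sum_j(\xi_j-\xi_{j-1})^2)^{1/2}\big\|_q\le(q-1)\|\xi\|_q$ [18].

### 2. Thresholding a real feature

**Lemma 3.** *Let $|X|\le1$ and $p_\tau=\Pr[X>\tau]$. For $Z\in\{X,y\}$, let $A_Z$ be the supremum of $|\mathrm{Cov}(\mathbf 1_{X>\tau},Z)|/\sqrt{p_\tau(1-p_\tau)}$ over thresholds with $0<p_\tau<1$. Then*
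$$|\mathrm{Cov}(X,y)|\le2A_yA_X\ln(e/A_X).$$

*Proof.* Since $\mathrm{Cov}(\mathbf 1_{X>\tau},X)\ge p_\tau(1-p_\tau)|\tau-\mathbb EX|$, we have
$$\sqrt{p_\tau(1-p_\tau)}\le\min\{1/2,\ A_X/|\tau-\mathbb EX|\}.$$
Insert this in $\mathrm{Cov}(X,y)=\int\mathrm{Cov}(\mathbf 1_{X>\tau},y)\,d\tau$, where only $|\tau-\mathbb EX|\le2$ contributes. ∎

Note that $A_Z^2\le\mathrm{Var}(Z)\le1$, and that $t\ln(e/t)$ increases to $1$ on $(0,1]$.

### 3. The Nyström residual

Bounds of the next kind are known [19]. We include a short proof, which starts from a one-step inequality like that of [20].

**Lemma 4.** *Let $\delta_1,\dots,\delta_\ell$ be i.i.d. with $\|\delta_i\|\le1$ and $\Sigma=\mathbb E\delta_i\delta_i^\top$. If $P$ projects onto their span, then $\mathbb E\|(I-P)\Sigma(I-P)\|=\mathcal O(\ell^{-1}\ln2\ell)$.*

*Proof.* Let $P_j$ project onto the span of the first $j$ vectors, and put $B_j=\Sigma^{1/2}(I-P_j)\Sigma^{1/2}$. The norm in question equals $\|B_\ell\|$. With $z=(I-P_j)\delta_{j+1}$ we have $P_{j+1}-P_j\succeq zz^\top$. Hence $\mathbb E[B_{j+1}\mid P_j]\preceq B_j-B_j^2$.

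If $0\preceq A\preceq B$ and $q\ge1$ is an integer, Jensen's inequality in an eigenbasis of $A$ gives $\mathrm{Tr}A^q\le\mathrm{Tr}AB^{q-1}$. Therefore
$$\mathbb E\,\mathrm{Tr}B_{j+1}^q\le\mathbb E\,\mathrm{Tr}B_j^q-\mathbb E\,\mathrm{Tr}B_j^{q+1}.$$
The $B_j$ decrease, so summing $h$ steps gives $h\,\mathbb E\,\mathrm{Tr}B_{j+h}^{q+1}\le\mathbb E\,\mathrm{Tr}B_j^q$. By induction, $\mathbb E\,\mathrm{Tr}B_{qh}^{q+1}\le h^{-q}$. For $q=\lceil\ln2\ell\rceil$ and $h=\lfloor\ell/q\rfloor$ this yields $\mathbb E\|B_\ell\|\le e/h$. ∎

## Appendix B: Depth bounds

### 1. Proof of Lemma 1: Gain of a split

All moments are conditional on the cell. The constants $c_\epsilon,C_\epsilon$ may change from line to line. Group the landmarks into pairs, with features $\phi_i,\phi_i'$ and labels $y_i,y_i'$. If $u$ lies in the span of the differences $\phi_i-\phi_i'$, then every threshold of $\langle u,\phi(x)\rangle$ has the form (1).

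**The term $\gamma^2\sqrt L$.** Let $m=\mathrm{Cov}(y,\phi)$. The margin gives
$$\|m\|\ge\langle w,m\rangle\ge\gamma\,\mathbb E|y-\mathbb Ey|=\gamma\,\mathrm{Var}(y)\ge\epsilon\gamma.$$
With $\ell=\lfloor L/2\rfloor$, the estimator
$$\hat m=\frac1\ell\sum_{i=1}^\ell\tfrac12(y_i-y_i')(\phi_i-\phi_i')$$
averages independent vectors of mean $m$ and norm at most $2$. By the bounded differences inequality, $\|\hat m\|$ exceeds $B=\|m\|+C_\epsilon\sqrt{\Lambda/L}$ with probability at most $\epsilon\gamma/4$.

Put $X=\langle\hat m,\phi\rangle/\|\hat m\|$ and $\varrho=|\mathrm{Cov}(X,y)|=|\langle\hat m,m\rangle|/\|\hat m\|$, both zero if $\hat m=0$. Then
$$B\,\mathbb E\varrho\ge\|m\|^2-2\|m\|\Pr[\|\hat m\|>B]\ge\|m\|^2/2.$$
As $L\le\gamma^{-2}$, this gives $\mathbb E\varrho\ge c_\epsilon\gamma^2\sqrt{L/\Lambda}$.

By (2), the supremum of the gain is at least $A^2$, where $A=\max\{A_X,A_y\}$. Lemma 3 gives $\varrho\le2A^2\ln(e/A)\le2A$. Hence $A^2\ge\varrho/(2\ln(2e/\varrho))$. This function of $\varrho$ is increasing and convex on $[0,1]$, so the expected gain is at least $c_\epsilon\gamma^2\sqrt L\,\Lambda^{-3/2}$.

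**The term $\gamma^4L^2$.** We may assume $L\ge4$, since otherwise the first term is larger. Write $\mathcal L(f)=\mathbb E(1-yf)_+^2$. Let $\Delta=\mathrm{Var}(y)-\inf\mathcal L(f)$, where $f$ ranges over affine functions of the $L$ kernel values. The constant $f=\mathbb Ey$ shows that $\Delta\ge0$. We first prove
$$\mathbb E\Delta\ge c_\epsilon\gamma^4L^2/\Lambda. \tag{B1}$$

Use two batches of $\ell=\lfloor L/4\rfloor$ pairs. Let $P$ project onto the span of the differences in the first batch. Apply Lemma 4 to the half-differences. With probability at least $1/2$, the covariance of $(I-P)\phi$ has norm at most $\lambda=\mathcal O(\Lambda/L)$. Fix such a batch.

Set $\kappa=\epsilon\gamma/4$. Let $f=\langle u,\phi\rangle+b$ minimise $\mathcal L(f)+\kappa^2\|u\|^2$ subject to $Pu=u$. The minimum is at most $\mathrm{Var}(y)\le1$. If $\mathcal L(f)\le\epsilon/2$, then $\Delta\ge\epsilon/2$, which suffices.

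Otherwise put $\omega=(1-yf)_+$ and $m_\omega=\mathbb E[\omega y\phi]$. Stationarity gives
$$\mathbb E[\omega y]=0,\qquad Pm_\omega=\kappa^2u,\qquad\mathbb E\omega=\mathcal L(f)+\kappa^2\|u\|^2 .$$
Thus $\|Pm_\omega\|\le\kappa$, while $\|m_\omega\|\ge\langle w,m_\omega\rangle\ge\gamma\,\mathbb E\omega\ge2\kappa$. So $m'=(I-P)m_\omega$ has norm at least $\kappa$.

From the second batch form
$$\hat m=\frac1\ell\sum_i\tfrac12(\omega_iy_i-\omega_i'y_i')(I-P)(\phi_i-\phi_i').$$
It has mean $m'$, and $\mathbb E\|\hat m\|^2\le\|m'\|^2+2/\ell$ because $\mathbb E\omega^2\le1$. The inequality $(a+b)_+^2\le(a_++b)^2$ gives
$$\mathcal L\big(f+t\langle\hat m,\phi-\mathbb E\phi\rangle\big)\le\mathcal L(f)-2t\langle\hat m,m'\rangle+t^2\lambda\|\hat m\|^2 .$$
Average over the second batch and optimise $t$. The expected decrease is at least $\kappa^4/(\lambda(\kappa^2+2/\ell))$, which proves (B1).

Now take $0<\Delta'<\Delta$ and an affine function $f$ of the kernel values with $\mathcal L(f)\le\mathrm{Var}(y)-\Delta'$. Let $X$ be $f$ clipped to $[-1,1]$, with variance $\sigma^2$. Since $(y-X)^2\le(1-yf)_+^2$,
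$$2\,\mathrm{Cov}(X,y)\ge\Delta'+\sigma^2\ge2\sigma\sqrt{\Delta'}.$$
In particular $\sigma\ge\Delta'/2$. Lemma 3, with $A_X\le\sigma$, yields $A_y^2\ge\Delta'/(4\ln^2(2e/\Delta'))$. Nontrivial thresholds of $X$ are thresholds of $f$, so this bounds the supremum of the gain from below. The bound is increasing and convex in $\Delta'$. Letting $\Delta'\to\Delta$ and applying (B1) completes the proof. ∎

### 2. Proof of Theorem 1: Depth that suffices

If $L>\gamma^{-2}$, apply Lemma 1 to $\lfloor\gamma^{-2}\rfloor$ of the landmarks. In all cases a split node has expected gain at least $\beta=c_\epsilon/(\Lambda^3(1+d_*))$.

Let $\pi_t$ be the expected total mass of the nodes at depth $t$ with $\mathrm{Var}(y)\ge\epsilon$. This sequence is nonincreasing. The potential starts at most $2$ and stays nonnegative, so $d\beta\pi_d\le2$. A leaf with $\mathrm{Var}(y)<\epsilon$ has conditional error below $\epsilon/2$. The expected error is therefore at most $\epsilon/2+1/(d\beta)$, which is at most $\epsilon$ for $d\ge2/(\epsilon\beta)$. ∎

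### 3. Proof of Lemma 2: Fisher information of a leaf

Fix $\theta$ and a leaf. Orient the tests along its path so that the leaf is the orthant $\{s>0\}$, where $s_t$ is the signed value of the $t$-th test. Orientation does not affect the hypothesis on $U$. The vector $s$ is Gaussian, with covariance $G=UU^\top$ and density $\varphi$.

Unmarked integrals below are over the orthant. The symbol $\mathbb E$ denotes integration against $\varphi$ followed by summation over leaves. For a vector $h$, let $\partial_hp$ and $\partial_h^2p$ be the derivatives of the leaf probability when the mean of $s$ moves along $h$.

Put $S=\mathrm{diag}(s)$ and
$$N=(G+S^2)^{-1},\qquad\Pi=SNS,\qquad Q_h=h^\top Nh,\qquad r=SNh .$$
Then $0\preceq\Pi\preceq I$. Define the vector field and its weighted divergence
$$V=GNh=h-S^2Nh,\qquad D_h=\mathrm{div}(V\varphi)/\varphi .$$
Note that $Q_h=V^\top G^{-1}V+\|r\|^2$. All these functions are smooth, and they and their derivatives grow at most polynomially. This justifies each integration by parts.

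On the face $s_t=0$ we have $V_t=h_t$ and $\nabla V_t=0$. The first identity gives $\partial_hp=-\int D_h\varphi$, and hence
$$(\partial_hp)^2/p\le\int D_h^2\,\varphi. \tag{B2}$$

**Step 1: the divergence is controlled by $Q_h$.** Direct differentiation gives
$$D_h^2\varphi=\mathrm{div}\big[(D_hV-(V\cdot\nabla)V)\varphi\big]+\big(\mathrm{Tr}[(\nabla V)^2]+V^\top G^{-1}V\big)\varphi .$$
The first term integrates to $-\sum_th_t\int_{s_t=0}\mathrm{div}(V\varphi)$. Each component $V_j-h_j$ contains the factor $s_j^2$, so $\mathrm{div}((V-h)\varphi)$ integrates to zero over every face. The first term therefore contributes
$$-\sum_th_t\int_{s_t=0}h\cdot\nabla\varphi=\int(h\cdot\nabla)^2\varphi=\partial_h^2p .$$

Next, $\partial_j(Nh)=-2r_jNe_j$ and $GN=S(I-\Pi)S^{-1}$. The rows of $I-\Pi$ have norm at most one, so
$$\mathrm{Tr}[(\nabla V)^2]=4\sum_{i,j}\big((I-\Pi)_{ij}\big)^2r_ir_j\le4\|r\|^2 .$$
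Consequently $\int D_h^2\varphi\le\partial_h^2p+4\int Q_h\varphi$.

Suppose that the vectors $h$ at the different leaves arise from one shift of the thresholds of the tree. The leaf probabilities always sum to one, so the terms $\partial_h^2p$ cancel, and
$$\mathbb ED_h^2\le4\,\mathbb EQ_h. \tag{B3}$$
Shifting only the $t$-th level gives $h=\pm e_t$. Writing $D_t=D_{e_t}$, we obtain
$$\mathbb E\sum_tD_t^2\le4\,\mathbb E\,\mathrm{Tr}N. \tag{B4}$$

**Step 2: $Q_h$ is controlled by diagonal terms.** Now let $h$ be arbitrary. The field $r_tGNe_t$ has zero normal component on every face. Moreover,
$$(GNe_t)\cdot\nabla r_t=(Nh)_t-3s_tN_{tt}r_t+\frac2{s_t}\sum_j\Pi_{tj}^2r_j ,$$
where $\Pi_{tj}^2$ is the square of the entry. Integrate $\mathrm{div}(r_tGNe_t\,\varphi)$, multiply by $h_t$ and sum over $t$. This gives
$$\int Q_h\varphi=\int\sum_th_t\Big(3s_tN_{tt}r_t-\frac2{s_t}\sum_j\Pi_{tj}^2r_j-r_tD_t\Big)\varphi .$$

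We have $s_tN_{tt}\le\sqrt{N_{tt}}$ and $\sum_j\Pi_{tj}^2\le\Pi_{tt}=s_t^2N_{tt}\le1$. By Cauchy–Schwarz, the sum in the integrand is at most
$$\|r\|\Big[5\Big(\sum_th_t^2N_{tt}\Big)^{1/2}+\Big(\sum_th_t^2D_t^2\Big)^{1/2}\Big].$$
Since $\|r\|^2\le Q_h$, a second use of Cauchy–Schwarz yields
$$\int Q_h\varphi\le\int\sum_th_t^2Z_t\,\varphi,\qquad Z_t=50N_{tt}+2D_t^2. \tag{B5}$$
By (B4), $\mathbb E\sum_tZ_t\le58\,\mathbb E\,\mathrm{Tr}N$.

**Step 3: bounding the trace.** Let $H=I-UY$. Since $U^\top NU\preceq I$,
$$\mathrm{Tr}N=\|N^{1/2}(UY+H)\|_F^2\le2K^2n+2\sum_jQ_{He_j}.$$
Inequality (B5) holds leaf by leaf, so it applies to the columns of $H$. The bound on the rows of $H$ gives
$$\mathbb E\,\mathrm{Tr}N\le2K^2n+\tfrac{116}{256}\,\mathbb E\,\mathrm{Tr}N .$$
The expectation is finite because $N\preceq G^{-1}$. It is therefore at most $4K^2n$.

Finally, apply (B2), (B3) and (B5) to the shift generated by $\theta$. They give $\mathcal I(\theta)\le4\eta^2\cdot58\cdot4K^2n$. ∎

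### 4. Proof of Theorem 2: Depth that is necessary

Let $n$ be the integer part of the right side of (3), with $c_0\le1$. If $n=0$ there are no splits, and two orthogonal states with balanced labels suffice. Otherwise $n,L\le\gamma^{-2}$. Set
$$R=\lceil C_0(n+L\Lambda^6)\rceil,\qquad\zeta=R^{-6}.$$
The absolute constant $C_0$ is chosen large first, and $c_0$ is chosen small afterwards.

**Step 1: the distribution.** An instance is a triple $x=(y,g,\iota)$ of independent variables. The label $y$ is uniform, $g$ is standard Gaussian in $\mathbb R^R$, and $\iota$ is uniform in $\{1,\dots,R^6\}$. Let $\bar g=g$ if $\|g\|\le2\sqrt R$, and $\bar g=0$ otherwise. Define
$$\psi(x)=\Big(2\gamma y,\ \frac{\bar g}{4\sqrt R},\ \lambda e_\iota\Big),\qquad|\Phi(x)\rangle=\sqrt{1-\zeta}\,|0\rangle+\sqrt\zeta\,|\psi(x)\rangle .$$
Here $\lambda\ge0$ makes $\psi(x)$ a unit vector, and $|0\rangle$ is one further basis state. This takes $\mathcal O(\log R)=\mathcal O(\Lambda)$ qubits.

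Every $\rho(x)=|\Phi(x)\rangle\langle\Phi(x)|$ lies at distance $\sqrt{2\zeta}$ from $|0\rangle\langle0|$. Let $|1\rangle$ be the coordinate holding $2\gamma y$. The observable $w=(|0\rangle\langle1|+|1\rangle\langle0|)/\sqrt2$ certifies the margin $2\gamma\sqrt{1-\zeta}\ge\gamma$.

The kernel is $k=(1-\zeta+\zeta\langle\psi,\psi'\rangle)^2$. Put
$$\tilde k=\frac{8R\,(k-(1-\zeta)^2)}{\zeta(1-\zeta)}.$$
If $\iota\ne\iota'$ and $\|g\|,\|g'\|\le2\sqrt R$, then
$$\big|\tilde k(x,x')-\langle g,g'\rangle-64\gamma^2R\,yy'\big|\le16R\zeta. \tag{B6}$$

**Step 2: flattening a tree.** Write each split as $\sum_j\alpha_j\tilde k(x,z_j)+b>0$. We may assume $\alpha\ne0$, since a constant split is realised by a large $|b|$. Its *flat* version is
$$\langle u,g\rangle+b+yh>0,\qquad u=\sum_j\alpha_jg_j,\qquad h=64\gamma^2R\sum_j\alpha_jy_j .$$

We build a flat tree from the root. For a node $v$, let $A_v$ be its cell under the flat splits, and let $B_v$ be its true cell. Let $\mathcal S$ be the span of the vectors $u$ of its ancestors. Put $\mu^\pm=\mathbb E[g\mid A_v,\,y=\pm1]$, which lies in $\mathcal S$.

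Call a split node *regular* if all its landmarks have $\|g_j\|\le2\sqrt R$ and, for every $a\in\mathbb R^L$,
$$\Big\|\sum_ja_jP_{\mathcal S^\perp}g_j\Big\|\ge\frac{\sqrt R}2\|a\|,\qquad\Big\|\sum_ja_j(P_{\mathcal S}g_j-\mu^{y_j})\Big\|\le\frac{\sqrt R}{100}\|a\|. \tag{B7}$$
Irregular nodes become leaves of the flat tree. The vectors $u$ along any flat path are then linearly independent. In particular, every flat cell has positive probability under both labels.

At a regular node, rescale $(\alpha,b)$ so that $f=P_{\mathcal S^\perp}u$ is a unit vector. Then
$$\|\alpha\|_1\le2\sqrt{L/R},\qquad|h|\le\eta:=128\gamma^2\sqrt{RL},\qquad\Big\|u-f-\sum_j\alpha_j\mu^{y_j}\Big\|\le\frac1{50}. \tag{B8}$$

*True and flat paths usually agree.* Given $A_v$, the variable $\langle f,g\rangle$ is standard normal and independent of the other terms in the flat test. Also, $\iota$ matches a landmark index with probability at most $LR^{-6}$. By (B6) and (B8), the probability that some true split disagrees with its flat version along the flat path is at most
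$$\delta=e^{-R/2}+33R^{-4}.$$
Hence $\sum_v\Pr[A_v\triangle B_v]\le2\delta$ over each level of the flat tree.

*Irregular nodes are rarely met.* Suppose first that the landmarks of $v$ were drawn from $A_v$, and condition on their labels. Their components in $\mathcal S^\perp$ are standard Gaussian, so (F1) controls the first inequality of (B7). By (F2) and $1/4$-nets of the two unit spheres, the second fails with probability at most $2\cdot9^{n+L}e^{-R/80000}$. So (B7) fails with probability $e^{-\Omega(R)}$.

Drawing from $B_v$ instead adds at most $L\Pr[A_v\triangle B_v]/\Pr[A_v]$ to the probability of irregularity. The norm condition, under $A_v$, fails with probability at most $L\Pr[\|g\|>2\sqrt R\mid A_v]$. Weight these three bounds by $\Pr[A_v]$ and sum over nodes and trees. A test instance meets an irregular node or a disagreement with probability at most
$$T\delta+n\big(e^{-\Omega(R)}+2L\delta+Le^{-R/2}\big)\le0.01. \tag{B9}$$

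**Step 3: the cell means.** The means $\mu^\pm$ can be long, so $u$ need not be close to $f$. We remove their large directions with a projection.

Fix a flat tree. Along a path, let $f_t$ be the unit vector of the $t$-th split, and let $\mu_j^\pm$ be the means after $j$ splits. For a dyadic interval $J=(i2^l,(i+1)2^l]$, put
$$\Delta_J^\pm=\mu^\pm_{(i+1)2^l}-\mu^\pm_{i2^l}.$$
At most $4\Lambda$ scales $l$ occur. At a node with $m$ ancestors define
$$M^\pm=\sum_{J\subseteq(0,m]}\Delta_J^\pm(\Delta_J^\pm)^\top .$$
Call the node *calm for the label $\pm1$* if, for all $t\le m$,
$$\langle f_t,M^\pm f_t\rangle\le\Gamma:=4\Lambda e^2(8\Lambda)^3 .$$

Condition on $y=+1$. Let $\xi=\langle f_t,g\rangle$, or $\xi=0$ if the path has fewer than $t$ splits. Then $\|\xi\|_q\le\sqrt q$. The conditional mean of $\xi$ after $j$ splits is $\langle f_t,\mu_j^+\rangle$, and both vanish for $j<t$.

Apply (F3) with $q=8\Lambda$ to this martingale, sampled at multiples of $2^l$. By Markov's inequality, its squared increments sum to more than $e^2q^3$ with probability at most $e^{-q}$. Now take a union bound over $t$, $l$ and the trees. A node that is not calm for $+1$ is met with probability at most $4\Lambda ne^{-8\Lambda}\le0.01$. The same holds for the label $-1$, conditional on $y=-1$.

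Consider an initial run of splits whose last node is calm for both labels. Let $X$ project onto the eigenspaces of $M^++M^-$, taken at that node, with eigenvalue above $5000\Gamma$. Then $\|Xf_t\|\le1/50$ for every split in the run. This includes the last one, whose vector is orthogonal to all the means involved.

Also $\|(I-X)\Delta_J^\pm\|^2\le5000\Gamma$, and each mean is a sum of at most $4\Lambda$ dyadic increments. Since $\Gamma=\mathcal O(\Lambda^4)$ and $R\ge C_0L\Lambda^6$, (B8) gives
$$\|f_t-(I-X)u_t\|\le\frac1{50}+\frac1{50}+8\Lambda\sqrt{\frac{5000\,\Gamma L}R}\le\frac1{16}. \tag{B10}$$

**Step 4: different trees use different directions.** Let $F_i$ have as its columns the orthonormal vectors $f_t$ met by the test instance in flat tree $i$. Let $\mathcal S_i$ be their span, and put $F=[F_1\cdots F_T]$. We claim that $\sigma_{\min}(F)\ge1/3$ with probability at least $0.99$.

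We have $\mathbb E\sum_i\|F_i^\top g\|^2\le n$. Except with probability $4n/R+e^{-\Omega(R)}$, it follows that $\|F_i^\top g\|^2\le\|g\|^2/2$ for every $i$. Projection onto $g^\perp$ then retains at least half the squared norm of every vector in every $\mathcal S_i$.

Rotating all Gaussian components preserves $\mathcal D$, the labels and the kernel. The law of each flat tree is therefore rotation invariant. Condition on the test instance, and on the dimensions of the projections of the $\mathcal S_i$ onto $g^\perp$. These projections are then independent uniformly random subspaces.

We may realise them as the spans of disjoint blocks of columns of one $(R-1)\times n$ Gaussian matrix. By (F1), its condition number is at most $2$ except with probability $e^{-\Omega(R)}$. On both good events,
$$\Big\|\sum_ia_i\Big\|^2\ge\frac18\sum_i\|a_i\|^2\qquad\text{for all }a_i\in\mathcal S_i,$$
which proves the claim.

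**Step 5: conclusion.** Fix the forest, and run its flat trees one after another. Halt before any split whose node is not calm for both labels. Also halt before any split whose vector $f$ would bring the least singular value of the columns collected so far below $1/3$. This defines a single tree $\mathcal T$ of depth at most $n$.

At a leaf of $\mathcal T$, let $U_i$, $F_i$ and $X_i$ refer to the splits performed in tree $i$. Set
$$Y=F(F^\top F)^{-1}\,\mathrm{diag}_i\big(F_i^\top(I-X_i)F_i\big).$$
Then $\|Y\|\le3$, and the rows of $U$ are linearly independent. Since $U_i=U_iF_iF_i^\top$, we have
$$UY=\mathrm{diag}_i\big(U_i(I-X_i)F_i\big).$$
By (B10), every row of $I-UY$ has norm at most $1/16$.

Replace $y$ by a parameter $\theta\in[-1,1]$ and apply Lemma 2. The total variation distance between the leaf distributions of $\mathcal T$ under the two labels is at most
$$\frac12\int_{-1}^1\sqrt{\mathcal I(\theta)}\,d\theta=\mathcal O\big(\gamma^2\sqrt{RLn}\big).$$
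By (3), $\gamma^4RLn\le2C_0(c_0^2+c_0)$. The distance is thus at most $0.01$ for small $c_0$. Every function of the leaf of $\mathcal T$ then has error at least $0.495$.

Halting because calmness fails for a given label has probability at most $0.01$ under that label. By the total variation bound, it has probability at most $0.02$ under the other. Adding both labels, Step 4 and (B9), the exceptional events have total probability at most $0.06$, averaged over the forest.

Outside these events, the leaf of $\mathcal T$ identifies all $T$ true leaves, and hence the prediction of the forest. The expected error is at least $0.495-0.06>0.4$. ∎

## Appendix C: Summary of Variables

| Symbol | Meaning |
|---|---|
| $T$, $d$, $L$ | Number of trees, depth, and landmarks per node |
| $\gamma$, $\Lambda$ | Margin relative to the data radius, and $\ln(1/\gamma)$ |
| $d_*$ | $\min\{\gamma^{-2}L^{-1/2},\gamma^{-4}L^{-2}\}$ |
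| $\phi$, $\Psi$ | Normalised feature vector, and potential of a cell |
| $n$, $R$ | Bound on $Td$, and dimension of the Gaussian vector $g$ |
| $U$, $Y$ | Split directions along a path, and their approximate right inverse |
| $\mathcal I(\theta)$ | Fisher information of the leaf reached |
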